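\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}

\begin{document}

\begin{frontmatter}
\title{The minimax price of an adaptive label threshold in online multi-label classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive label thresholding learns a linear scoring model and a linear threshold together, using a hinge loss that averages separately over the relevant and the irrelevant labels. Its known first-order regret bound charges the two models at the same rate. This paper determines, up to universal constants, what the threshold costs under this loss. Consider $T$ instances of norm at most one in unrestricted dimension, each having between $k$ and $L/2$ relevant labels out of $L\ge16k$. Let the comparator have scoring norm at most $S$, threshold norm at most $B$ and score vectors of norm at most $\rho$, where $8\le\rho\le S$ and $B\ge8$. Put $a=\min\{1,\rho/\sqrt k\}$ and $b=\min\{1,\rho/\sqrt L\}$. The minimax regret is $\min\{S\sqrt{T/k},aT\}$ plus a threshold term. This term is $a\min\{B\sqrt T,aT\}$ for learners that commit to a linear classifier before seeing the instance, $a\min\{B\sqrt T,bT\}$ for those that commit to an affine one, and $a\min\{aB\sqrt T,bT\}$ for unrestricted learners. Each rate is established by an explicit hard stream and an efficient algorithm. On a Frobenius ball of radius $\Lambda\ge12$, with $T\ge\max\{k,\Lambda^2\}$, the published first-order algorithm with a retuned step size is optimal among linear learners. Yet if also $\Lambda^2\ge k$ and $L\ge kT$, a constant threshold beats the worst-case regret of every linear learner by a factor of order $\sqrt k$.
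\end{abstract}
\end{frontmatter}

\section{Introduction}

A document may cover several topics and an image may show several objects. A multi-label classifier for such data usually makes two decisions: it gives each label a score, and it chooses a threshold that separates the relevant labels from the rest. The threshold may be constant, tuned for each label \cite{FanLin}, or computed from the instance \cite{Elisseeff,Furnkranz}. An instance-wise threshold is flexible, but it is one more function to be learnt.

Zhai, Tang and Wang \cite{ALT} introduced adaptive label thresholding (ALT) to learn both decisions from a stream. Their classifier consists of $L$ linear label predictors and one linear threshold predictor. For instances of norm at most $R$, they proved that their first-order algorithm FALT has regret at most $\sqrt2R\|U_*\|_F\sqrt T$ against a classifier $U_*$. The bound treats the threshold predictor like any other column of $U_*$, and it does not depend on how many labels are relevant.

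The threshold, however, has a special role in the ALT loss. When at least $k$ labels are relevant and at least $k$ are not, the gradient with respect to the scores has norm $O(1/\sqrt k)$, whereas the derivative with respect to the threshold can be $1$. On the other hand, the threshold cancels from the loss whenever all hinges are active. Thus the usual upper bound is dominated by the threshold, while the usual lower bound construction, which stays where the loss is linear, does not involve the threshold at all.

In this paper, we close this gap up to universal constants. We assume $\|x_t\|\le1$, label cardinalities between $k$ and $L/2$, $L\ge16k$, and no limit on the dimension. The comparator has scoring norm at most $S$, threshold norm at most $B\ge8$, and score vectors of norm at most $\rho\in[8,S]$. With $a=\min\{1,\rho/\sqrt k\}$ and $b=\min\{1,\rho/\sqrt L\}$, the minimax regret is of order $\min\{S\sqrt{T/k},aT\}$ plus the following price.
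\begin{center}
\begin{tabular}{lc}
\hline
Learner & Price of the threshold\\
\hline
Commits to a linear classifier, as in \cite{ALT} & $a\min\{B\sqrt T,\ aT\}$\\
Commits to an affine classifier & $a\min\{B\sqrt T,\ bT\}$\\
Unrestricted & $a\min\{aB\sqrt T,\ bT\}$\\
\hline
\end{tabular}
\end{center}
Under these assumptions, our contributions are the following.
\begin{enumerate}
\item We prove lower bounds for all three rows. They hold for randomized learners with weights of any size, on streams whose label sets have only the cardinalities $k$ and $2k$.
\item We sharpen the analysis of FALT. With separate step sizes for the two models, the better of FALT and the zero classifier attains the first row.
\item We show that, for $\rho^2\le L$, one explicit constant threshold loses at most $3ab$ per round to a threshold chosen after the labels are revealed. This gives the second row.
\item We design a nonlinear decoder that saves a further factor $a$ in the $B\sqrt T$ term. This gives the third row. The lower bound in the second row shows that bias terms cannot replace the decoder.
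\item We derive the rates for the single Frobenius norm used in \cite{ALT}. For long streams, the unrestricted rate is linear, then cubic, then linear again in that norm.
\end{enumerate}

Section \ref{sec.related} discusses earlier work and Section \ref{sec.setting} fixes the setting. Section \ref{sec.approach} states the main theorem and presents the algorithms. Section \ref{sec.lower} gives the lower bounds, Section \ref{sec.ball} treats the Frobenius ball, and Section \ref{sec.conclusion} concludes. The theorems are proved in the appendices.

\section{Related work}
\label{sec.related}

\textbf{Online learning}.
Online gradient descent \cite{Zinkevich} is minimax optimal for general Lipschitz convex losses on a ball \cite{Abernethy}; see \cite{Orabona} for a survey. Our lower bounds use the standard device of zero-mean gradients on fresh coordinates. What is new is the construction of label distributions under which the threshold has a zero-mean but nonzero gradient. Improper prediction is known to help for the logistic loss \cite{Hazan,Foster}. Van der Hoeven \cite{Gaptron} and Sakaue et al.\ \cite{Sakaue} use the slack between a surrogate loss and a target loss to obtain finite surrogate regret. Our decoder also uses such slack, but the learner and the comparator are charged the same loss. Combining a distance penalty with a projection is in the spirit of the reduction of Cutkosky and Orabona \cite{Cutkosky}, and the modified loss that we use is a Pasch--Hausdorff envelope \cite{RW}.

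\textbf{Multi-label learning}.
The closest work is \cite{ALT}, which supplies the classifier, the loss and FALT, and contains no lower bound. Passive-aggressive updates with learnt thresholds are studied in \cite{ZhaiWang}. The use of an extra predictor as a separator goes back to calibrated label ranking \cite{Furnkranz}. With the threshold fixed at zero, the ALT loss is the hinge case of the reweighted univariate loss of Wu et al.\ \cite{Wu}, who bound its generalization error through its Lipschitz constant. Busa-Fekete et al.\ \cite{Busa} give statistical upper and lower bounds under label sparsity for Hamming loss and precision. These works do not isolate the cost of the threshold, and we know of no earlier bounds that do so or that separate the three kinds of learner above.

\section{Notation and problem setting}
\label{sec.setting}

Write $[r]_+=\max\{r,0\}$, and let $\clip_I$ be the coordinatewise projection onto an interval $I$. Vector norms are Euclidean. The all-ones vector is $\one$, and $\one_G$ is the indicator vector of a set $G$. The symbols $\asymp$ and $\Omega$ hide universal positive constants only.

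Fix integers $k\ge1$ and $L\ge16k$. A label set $Y\subseteq[L]$ is \emph{admissible} if $k\le|Y|\le L/2$. Let $\bar Y$ be its complement. Put $y_i=1$ and $c_i=1/|Y|$ for $i\in Y$, and put $y_i=-1$ and $c_i=-1/|\bar Y|$ for $i\in\bar Y$. Then
\begin{equation}
\label{facts}
\sum_ic_i=0,\qquad\sum_i|c_i|=2,\qquad\frac1L\le|c_i|\le\frac1k,\qquad\|c\|^2\le\frac2k .
\end{equation}
A score vector $s\in\R^L$ and a threshold $\theta$ produce the margins $z=s-\theta\one$. The ALT loss of \cite{ALT} is
\[
\ell(z,Y)=\sum_{i=1}^L|c_i|\,[1-y_iz_i]_+ .
\]
From $[1-r]_+=1-r+[r-1]_+$ we get
\begin{equation}
\label{split}
\ell(s-\theta\one,Y)=2-c^\top s+
\underbrace{\frac1{|Y|}\sum_{i\in Y}[s_i-\theta-1]_+}_{E_+(\theta)}+
\underbrace{\frac1{|\bar Y|}\sum_{j\in\bar Y}[\theta-s_j-1]_+}_{E_-(\theta)} .
\end{equation}
In particular, $\ell(z,Y)=2-c^\top z$ for $z\in[-1,1]^L$.

At round $t\in[T]$, the learner observes $x_t\in\R^d$ with $\|x_t\|\le1$, outputs $z_t\in\R^L$, receives an admissible $Y_t$, and pays $\ell(z_t,Y_t)$. We distinguish three nested classes of learners, all of which may be randomized.
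\begin{itemize}
\item A \emph{linear} learner chooses $W_t\in\R^{d\times L}$ and $w_t\in\R^d$, of any norm, before seeing $x_t$. It outputs $z_t=W_t^\top x_t-(w_t^\top x_t)\one$. Both FALT and the second-order algorithm SALT of \cite{ALT} are linear, however many updates they make per example.
\item An \emph{affine} learner also adds a bias vector $\beta_t\in\R^L$, chosen before seeing $x_t$.
\item An \emph{unrestricted} learner may output any $z_t$ after seeing $x_t$.
\end{itemize}

A comparator $(U,u)\in\R^{d\times L}\times\R^d$ has scores $s_t^*=U^\top x_t$ and thresholds $\theta_t^*=u^\top x_t$. It is \emph{feasible} if
\[
\|U\|_F\le S,\qquad\|u\|\le B,\qquad\|s_t^*\|\le\rho\ \text{ for all }t .
\]
The last constraint is vacuous when $\rho=S$. A smaller $\rho$ describes a rich scoring model that gives large scores to only a few labels of each instance. The regret is
\[
Regret_T=\sum_{t=1}^T\ell(z_t,Y_t)-\min_{(U,u)\text{ feasible}}\sum_{t=1}^T\ell(s_t^*-\theta_t^*\one,Y_t).
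\]
For each class of learners, we take the smallest worst-case expected regret over sequences fixed in advance, and then the supremum over $d$. The resulting values are denoted by $V_{\rm lin}\ge V_{\rm aff}\ge V_{\rm unr}$. The learner knows $T,k,L,S,B$ and $\rho$. For instances of norm at most $R$, replace $S$ and $B$ by $RS$ and $RB$. Throughout,
\[
a=\min\{1,\rho/\sqrt k\},\qquad b=\min\{1,\rho/\sqrt L\},\qquad\Phi=\min\{S\sqrt{T/k},\,aT\}.
\]

\section{The proposed approach}
\label{sec.approach}

\subsection{The minimax rates and a common framework}

\begin{theorem}
\label{main}
Let $T\ge1$, $L\ge16k$, $8\le\rho\le S$ and $B\ge8$. In the setting of Section \ref{sec.setting},
\begin{align*}
V_{\rm lin}&\asymp\Phi+a\min\{B\sqrt T,\ aT\},\\
V_{\rm aff}&\asymp\Phi+a\min\{B\sqrt T,\ bT\},\\
V_{\rm unr}&\asymp\Phi+a\min\{aB\sqrt T,\ bT\}.
\end{align*}
The upper bounds are attained by deterministic learners in every dimension. The lower bounds hold in dimension $T+2$.
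\end{theorem}

\begin{remark}
The price of the threshold depends on the scores. It falls below the generic $B\sqrt T$ as $\rho/\sqrt k$ becomes small, which is a regime of weak scores: by (\ref{split}), the comparator then loses at least $2-\sqrt2a$ per round. When $\rho^2\ge k$, which includes $k=1$, a linear learner pays the full price $\min\{B\sqrt T,T\}$, while the other two classes pay $\min\{B\sqrt T,bT\}$.
\end{remark}

Our three algorithms are instances of Algorithm \ref{alg}. They differ in the convex loss $F$ used for the update and in the decoder $Z$ used for the prediction.

\begin{algorithm}
\LinesNumbered
\caption{ALT with an update loss and a decoder}
\label{alg}
\KwIn{step sizes $\eta,\eta'>0$, loss $F$, decoder $Z$}
$W_1=0$, $w_1=0$\;
\For{$t=1,\dots,T$}{
Observe $x_t$\;
(Section \ref{sec.dalt} only) Project $W_t$ onto $\{W:\|W^\top x_t\|\le\rho\}$\;
Set $s_t=W_t^\top x_t$ and $\theta_t=w_t^\top x_t$, and output $z_t=Z(s_t,\theta_t)$\;
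Receive $Y_t$ and take a subgradient $(g_t,\gamma_t)$ of $F(\cdot,\cdot\,;Y_t)$ at $(s_t,\theta_t)$\;
$W_{t+1}=W_t-\eta x_tg_t^\top$ and $w_{t+1}=w_t-\eta'\gamma_tx_t$\;
}
\end{algorithm}

In each instance $\|g_t\|^2\le2/k$. We use the standard gradient descent inequality \cite{Zinkevich}, applied to the two blocks separately. For every $u$, and every $U$ that lies in the projection sets if there are any, it gives
\begin{multline}
\label{ogd}
\sum_{t=1}^T\Bigl(g_t^\top(s_t-U^\top x_t)+\gamma_t(\theta_t-u^\top x_t)\Bigr)\\
\le\frac{\|U\|_F^2}{2\eta}+\frac{\eta T}k+\frac{\|u\|^2}{2\eta'}+\frac{\eta'}2\sum_{t=1}^T\gamma_t^2 .
\end{multline}
Indeed, one expands $\|W_{t+1}-U\|_F^2$ and $\|w_{t+1}-u\|^2$ and sums over $t$; a projection cannot increase the distance to $U$. For $\|U\|_F\le S$ and $\eta=\eta_0:=S\sqrt{k/(2T)}$, the first two terms on the right sum to at most $S\sqrt{2T/k}$.

\subsection{Linear learners: first-order ALT (FALT)}

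Take $F(s,\theta;Y)=\ell(s-\theta\one,Y)$ and $Z(s,\theta)=s-\theta\one$. Let $J_t=\{i:y_iz_{t,i}\ge1\}$ be the set of inactive hinges. Use $g_{t,i}=-c_i$ for $i\notin J_t$, $g_{t,i}=0$ for $i\in J_t$, and $\gamma_t=-\sum_{i\in J_t}c_i\in[-1,1]$. For $\eta'=\eta$, this is exactly FALT.

The analysis in \cite{ALT} bounds each $\gamma_t^2$ by a constant. We instead compare with a classifier whose threshold has been slightly shrunk, which makes these terms cancel.

\begin{theorem}
\label{falt}
Run FALT with $\eta>0$ and $0<\eta'\le1$ on an admissible sequence. Against every $(U,u)$ with $\max_t\|U^\top x_t\|\le\rho$, its regret is at most
\[
\frac{\|U\|_F^2}{2\eta}+\frac{\eta T}k+\frac{(1-\eta')^2\|u\|^2}{2\eta'}+\frac{\eta'\rho^2T}{2k}.
\]
\end{theorem}

\begin{remark}
\label{rem.falt}
Suppose that $\|U\|_F^2+\|u\|^2\le\Lambda^2$ and that $\eta=\eta'=\Lambda\sqrt{k/((2+\rho^2)T)}$ is at most $1$. Then the regret of the unmodified algorithm is at most $\Lambda\sqrt{(2+\rho^2)T/k}$. This improves the bound $\sqrt2\Lambda\sqrt T$ of \cite{ALT} whenever $\rho^2<2k-2$.
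\end{remark}

\subsection{Affine learners: a constant threshold}

The irrelevant half of the loss averages over at least $L/2$ labels, and most of them have scores near zero. A threshold slightly below $1$ therefore almost satisfies their margin constraints. We take
\[
\theta_0=1-b/a,\qquad F(s,\theta;Y)=\ell(s-\theta_0\one,Y),\qquad Z(s,\theta)=s-\theta_0\one .
\]
Only the scores are learnt, and the learner is affine.

\begin{theorem}
\label{const}
Let $0<\rho\le\sqrt L$. For every $s$ with $\|s\|\le\rho$ and every admissible $Y$,
\begin{equation}
\label{oracle}
\ell(s-\theta_0\one,Y)\le\inf_{\theta\in\R}\ell(s-\theta\one,Y)+3ab .
\end{equation}
With $\eta=\eta_0$, the algorithm has $Regret_T\le S\sqrt{2T/k}+3abT$. This remains true if the comparator's thresholds $\theta_t^*$ are arbitrary real numbers.
\end{theorem}

\begin{remark}
The threshold on the right of (\ref{oracle}) may depend on $Y$. Under the assumptions of Theorem \ref{main}, letting $B$ grow shows that no learner can improve the order $abT$ against such thresholds. For finite $B$, the term $abT$ is smaller than $aB\sqrt T$ exactly when $T<B^2L/\rho^2$.
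\end{remark}

\subsection{Unrestricted learners: decoded ALT (DALT)}
\label{sec.dalt}

Assume $1\le\rho^2\le k/8$ and put $\lambda=5a^2$. We limit the derivative in the threshold to $\lambda$ by using the envelope
\begin{equation}
\label{env}
F(s,\theta;Y)=\inf_{\theta'\in\R}\bigl\{\ell(s-\theta'\one,Y)+\lambda|\theta-\theta'|\bigr\}.
\end{equation}
The envelope can be smaller than the true loss. The task is to find a prediction, made without knowing $Y$, whose true loss is still at most $F$.

Given $s$ with $\|s\|\le\rho$, let $H$ consist of the $\lceil4\rho^2\rceil$ highest scoring labels and $G$ of the $\lceil2a^2L\rceil$ lowest scoring labels, with ties broken arbitrarily. Put
\[
\theta_-=\min_{i\in H}s_i-1,\qquad\theta_+=\max_{j\in G}s_j+1 .
\]
We will see that $\theta_-<0<\theta_+$. Let $\bar\theta=\clip_{[-2,2]}(\theta)$, $\theta^\circ=\clip_{[\theta_-,\theta_+]}(\bar\theta)$ and $\tau=|\bar\theta-\theta^\circ|$. The decoder is
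\begin{equation}
\label{dec}
Z(s,\theta)=\clip_{[-1,1]}(s-\theta^\circ\one)+
\begin{cases}
\ \ \frac\tau2\one_G,&\bar\theta>\theta_+,\\
-\frac\tau2\one_H,&\bar\theta<\theta_-,\\
\ \ 0,&\text{otherwise.}
\end{cases}
\end{equation}
When the threshold is too high, the decoder lowers it and also raises the margins of the \emph{lowest} scoring labels. This pays when those labels turn out to be relevant, which is the case in which lowering the threshold could hurt. Algorithm \ref{alg} with (\ref{env}), (\ref{dec}) and the projection step is called DALT.

\begin{theorem}
\label{dalt}
Let $1\le\rho^2\le k/8$. For every $s$ with $\|s\|\le\rho$, every $\theta\in\R$ and every admissible $Y$,
\begin{equation}
\label{link}
\ell(Z(s,\theta),Y)\le F(s,\theta;Y).
\end{equation}
With $\eta=\eta_0$ and $\eta'=B/(\lambda\sqrt T)$, DALT has $Regret_T\le S\sqrt{2T/k}+5a^2B\sqrt T$.
\end{theorem}

\begin{remark}
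A round of DALT takes $O(dL+L\log L)$ time. The projection is a rank-one update. By linear programming duality, $F$ is the maximum of $\sum_i\alpha_i|c_i|(1-y_i(s_i-\theta))$ over $\alpha\in[0,1]^L$ with $|\alpha^\top c|\le\lambda$. This fractional knapsack problem is solved by sorting, and a maximizer gives the subgradient $g_i=-\alpha_ic_i$, $\gamma=\alpha^\top c$.
\end{remark}

\section{Lower bounds}
\label{sec.lower}

To make the threshold matter, some hinges must be inactive. Our streams contain a small set $C$ of labels that are always relevant and have large scores. Two of the streams also contain a set $D$ of labels that are never relevant and lie just beyond their margin. The relevant labels outside $C$ are drawn at random from the remaining ones. The derivative of the loss in the threshold then depends on the type of the round, and we mix the types so that the learner cannot exploit it on average. The comparator does exploit it, by lowering its threshold on selected rounds through fresh coordinates.

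\begin{theorem}
\label{lower}
Let $T\ge1$, $L\ge16k$, $8\le\rho\le S$, $B\ge8$ and $d=T+2$. For each learner in the stated class, there is a sequence with $\|x_t\|\le1$ and $|Y_t|\in\{k,2k\}$ on which its expected regret is
\begin{enumerate}
\item[(i)] at least $\Phi$, for unrestricted learners;
\item[(ii)] $\Omega(\min\{aB\sqrt T,a^2T\})$, for linear learners;
\item[(iii)] $\Omega(\min\{aB\sqrt T,abT\})$, for affine learners;
\item[(iv)] $\Omega(\min\{a^2B\sqrt T,abT\})$, for unrestricted learners.
\end{enumerate}
\end{theorem}

\begin{remark}
Against linear and affine learners, the derivative can be of order $1$ on a fraction of order $a^2$ of the rounds, so its root mean square is of order $a$. These rounds are recognizable from the instance, but no affine function can take advantage of them without losing on the others. Against unrestricted learners we use rounds that cannot be told apart, and the derivative is of order $a^2$ throughout.
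\end{remark}

\section{Application to the Frobenius ball}
\label{sec.ball}

We now return to the single norm of \cite{ALT}.

\begin{corollary}
\label{ball}
Let $L\ge16k$, $\Lambda\ge12$ and $T\ge\max\{k,\Lambda^2\}$. Take as comparators all $(U,u)$ with $\|U\|_F^2+\|u\|^2\le\Lambda^2$, and put $a=\min\{1,\Lambda/\sqrt k\}$. Then
\begin{align*}
V_{\rm lin}&\asymp\Lambda\sqrt T\cdot a,\\
V_{\rm aff}&\asymp\Lambda\sqrt T\bigl(k^{-1/2}+a\min\{1,\sqrt{T/L}\}\bigr),\\
V_{\rm unr}&\asymp\Lambda\sqrt T\bigl(k^{-1/2}+a\min\{a,\sqrt{T/L}\}\bigr).
\end{align*}
FALT with a single suitable step size attains the first rate.
\end{corollary}

\begin{proof}
The ball contains the feasible set for $S=\rho=B=\Lambda/\sqrt2\ge8$ and is contained in the feasible set for $S=\rho=B=\Lambda$. The two sets have the same rates in Theorem \ref{main}, up to constants. For the second set, $T\ge\max\{k,\Lambda^2\}$ gives $aT\ge\Lambda\sqrt T$. Hence $\Phi=\Lambda\sqrt{T/k}$, and $bT=\min\{T,\Lambda T/\sqrt L\}$ can be replaced by $\Lambda T/\sqrt L$ inside the minima. Since $a\ge k^{-1/2}$, the formulas follow. For the last claim, use Remark \ref{rem.falt} with $\rho=\Lambda$ if $\Lambda^2\le k$; its step size is at most $\sqrt{k/T}\le1$. If $\Lambda^2>k$, use (\ref{ogd}) with $\eta=\eta'=\Lambda/\sqrt T$.
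\end{proof}

For long streams, $T\ge L$, the corollary gives the following orders.
\begin{center}
\begin{tabular}{lccc}
\hline
&$\Lambda\le k^{1/4}$&$k^{1/4}\le\Lambda\le k^{1/2}$&$\Lambda\ge k^{1/2}$\\
\hline
Bound of \cite{ALT}&$\Lambda\sqrt T$&$\Lambda\sqrt T$&$\Lambda\sqrt T$\\
$V_{\rm lin}$ and $V_{\rm aff}$&$\Lambda^2\sqrt{T/k}$&$\Lambda^2\sqrt{T/k}$&$\Lambda\sqrt T$\\
$V_{\rm unr}$&$\Lambda\sqrt{T/k}$&$\Lambda^3\sqrt T/k$&$\Lambda\sqrt T$\\
\hline
\end{tabular}
\end{center}
At $\Lambda=k^{1/4}$, decoding improves on every affine learner by a factor of order $k^{1/4}$. For large label spaces the gap is wider. If $L\ge kT$ and $\Lambda^2\ge k$, the constant threshold has regret $O(\Lambda\sqrt{T/k})$, while every linear learner has worst-case regret $\Omega(\Lambda\sqrt T)$.

\section{Conclusion}
\label{sec.conclusion}

We have determined the dimension-free minimax regret of the ALT loss up to constants, for cardinalities between $k$ and $L/2$, $L\ge16k$, and norm bounds of at least $8$. The cost of the threshold depends on the size of the scores and on what the learner may do after seeing the instance. Within the linear protocol, FALT leaves no room for improvement beyond tuning. Outside it, a constant threshold helps when labels are numerous, and a decoder helps when scores are weak relative to the cardinality. Our lower bounds use a dimension that grows with $T$, and our algorithms are tuned with known parameters. The rates in fixed dimension, and adaptation to unknown $k$ and $\rho$, are not settled here.

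\appendix

\section{Proof of Theorem \ref{main}}

\begin{proof}
The lower bounds follow from Theorem \ref{lower}, since part (i) applies to all three classes and the maximum of two terms is at least half their sum.

For the upper bounds, first consider the linear learner that always outputs $0$ and pays $2$. By (\ref{facts}) and (\ref{split}), a feasible comparator pays at least $\max\{0,2-\rho\sqrt{2/k}\}$ per round. So this learner has regret at most $2aT$. This settles the case $\Phi=aT$. Assume now that $\Phi=S\sqrt{T/k}$, and take $\eta=\eta_0$. By (\ref{ogd}) and $|\gamma_t|\le1$, FALT with $\eta'=B/\sqrt T$ satisfies
\begin{equation}
\label{plain}
Regret_T\le\sqrt2\Phi+B\sqrt T .
\end{equation}

\emph{Linear learners.} If $\rho^2\le k$, apply Theorem \ref{falt} with $\eta'=\min\{1,B/(a\sqrt T)\}$. Its last two terms sum to at most $aB\sqrt T$ when $B<a\sqrt T$, and to $a^2T/2$ otherwise. If $\rho^2>k$, then $a=1$, and we use the better of (\ref{plain}) and the zero learner.

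\emph{Affine learners.} The bound $O(\Phi+aB\sqrt T)$ has just been proved. The bound $O(\Phi+abT)$ is Theorem \ref{const} if $\rho^2\le L$. Otherwise $a=b=1$, and the zero learner attains it.

\emph{Unrestricted learners.} It remains to attain $O(\Phi+a^2B\sqrt T)$. This is Theorem \ref{dalt} if $\rho^2\le k/8$. Otherwise $a^2>1/8$, and (\ref{plain}) suffices.

In each class, the learner runs the algorithm with the smaller bound.
\end{proof}

\section{Proof of Theorem \ref{falt}}

\begin{proof}
Write $\ell_t^*=\ell(s_t^*-\theta_t^*\one,Y_t)$, and let $c$ and $y$ refer to $Y_t$. The affine function
\[
h_t(s,\theta)=\sum_{i\notin J_t}|c_i|\bigl(1-y_i(s_i-\theta)\bigr)
\]
has gradient $(g_t,\gamma_t)$. It never exceeds $\ell(s-\theta\one,Y_t)$, and it equals the learner's loss at $(s_t,\theta_t)$. Applying (\ref{ogd}) to the pair $(U,(1-\eta')u)$ gives
\begin{multline}
\label{shrunk}
\sum_{t=1}^T\Bigl(\ell(z_t,Y_t)-h_t\bigl(s_t^*,(1-\eta')\theta_t^*\bigr)\Bigr)\\
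\le\frac{\|U\|_F^2}{2\eta}+\frac{\eta T}k+\frac{(1-\eta')^2\|u\|^2}{2\eta'}+\frac{\eta'}2\sum_{t=1}^T\gamma_t^2 .
\end{multline}
We have $2-c^\top s_t^*\le\ell_t^*$ by (\ref{split}), and $\gamma_t^2\le|\gamma_t|\le\sum_{i\in J_t}|c_i|$. Using also $1-r\ge(1-r^2)/2$ and $|c_i|\le1/k$, we get
\[
h_t(s_t^*,0)=2-c^\top s_t^*-\sum_{i\in J_t}|c_i|(1-y_is_{t,i}^*)\le\ell_t^*-\frac{\gamma_t^2}2+\frac{\rho^2}{2k}.
\]
Since $h_t$ is affine and $0<\eta'\le1$,
\begin{align*}
h_t\bigl(s_t^*,(1-\eta')\theta_t^*\bigr)&=(1-\eta')h_t(s_t^*,\theta_t^*)+\eta'h_t(s_t^*,0)\\
&\le\ell_t^*-\frac{\eta'\gamma_t^2}2+\frac{\eta'\rho^2}{2k}.
\end{align*}
Substituting this into (\ref{shrunk}) cancels the terms $\gamma_t^2$ and proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{const}}

\begin{proof}
Put $\kappa=b/a\in(0,1]$, so that $\theta_0=1-\kappa\ge0$. By (\ref{split}), it suffices to compare $E_++E_-$ at $\theta_0$ and at $\theta$. From $[r-\kappa]_+\le r^2/(4\kappa)$ and $|\bar Y|\ge L/2$,
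\[
E_-(\theta_0)\le\frac{\rho^2}{4\kappa|\bar Y|}\le\frac{b^2}{2\kappa}=\frac{ab}2 .
\]
If $\theta\le\theta_0$, then $E_+(\theta)\ge E_+(\theta_0)$ and $E_-(\theta)\ge0$, so the excess loss is at most $ab/2$.

Let $\theta>\theta_0$, and let $\nu$ be the fraction of labels in $Y$ with $s_i>1+\theta_0$. At most $\rho^2$ scores exceed $1$, so $\nu\le a^2$. By convexity,
\[
E_+(\theta)\ge E_+(\theta_0)-\nu(\theta-\theta_0).
\]
The mean score over $\bar Y$ is at most $\rho/\sqrt{|\bar Y|}\le\sqrt2b$. By Jensen's inequality and $0\le\nu\le1$,
\[
E_-(\theta)\ge[\theta-1-\sqrt2b]_+\ge\nu(\theta-\theta_0-\kappa-\sqrt2b).
\]
Adding the two inequalities, the excess loss is at most
\[
\frac{ab}2+a^2(\kappa+\sqrt2b)\le\Bigl(\frac32+\sqrt2\Bigr)ab\le3ab .
\]
This proves (\ref{oracle}). The algorithm has $\gamma_t=0$. By (\ref{ogd}) with $u=0$, its total loss is at most $\sum_t\ell(s_t^*-\theta_0\one,Y_t)+S\sqrt{2T/k}$. Applying (\ref{oracle}) to each $s_t^*$ completes the proof.
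\end{proof}

\section{Proof of Theorem \ref{dalt}}

\begin{proof}
Here $a^2=\rho^2/k\le1/8$. Both $|H|$ and $|G|$ lie between $4\rho^2$ and $L/2$. At least $|H|$ scores are greater than or equal to $\min_Hs_i$, and at least $|H|$ are less than or equal to it. Hence $|\min_Hs_i|\le\rho/\sqrt{|H|}\le1/2$. In the same way $|\max_Gs_j|\le1/2$. Therefore
\[
\theta_-\in[-\tfrac32,-\tfrac12],\qquad\theta_+\in[\tfrac12,\tfrac32],\qquad\tau\le\tfrac32 .
\]

Fix $Y$ and write $\varphi(r)=\ell(s-r\one,Y)$. For a set $I$ of labels, put $P(I)=|I\cap Y|/|Y|$ and $N(I)=|I\cap\bar Y|/|\bar Y|$. Then
\begin{equation}
\label{mass}
P(I)\le\frac{|I|}k,\qquad N(I)\le\frac{2|I|}L,\qquad P(I)+N(I)\ge\frac{|I|}L .
\end{equation}
By (\ref{split}), the number $N(D)-P(C)$ is a subgradient of $\varphi$ at $r$ whenever
\begin{align*}
\{i:s_i>r+1\}&\subseteq C\subseteq\{i:s_i\ge r+1\},\\
\{j:s_j<r-1\}&\subseteq D\subseteq\{j:s_j\le r-1\}.
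\end{align*}
We call the smallest such sets \emph{strict}.

We first reduce to $\theta=\bar\theta$. At most $\rho^2$ scores have absolute value at least $1$. The strict sets thus give a subgradient of at least $1-2\rho^2/L-\rho^2/k>0$ at $r=2$, and of at most $2\rho^2/L-1+\rho^2/k<0$ at $r=-2$. Clipping $\theta'$ to $[-2,2]$ therefore does not increase $\varphi(\theta')$. Clipping both $\theta$ and $\theta'$ does not increase their distance. Hence $F(s,\theta;Y)\ge F(s,\bar\theta;Y)$.

Next we bound $F(s,\bar\theta;Y)$ from below. At $r=\theta^\circ$, take the strict sets, except that we take $D=G$ if $\bar\theta>\theta_+$ and $C=H$ if $\bar\theta<\theta_-$. These choices are allowed by the definitions of $\theta_\pm$. In all cases $C\subseteq H$ and $D\subseteq G$, because $\theta^\circ\in[\theta_-,\theta_+]$. Since $|H|/k\le5a^2$ and $2|G|/L\le4a^2+2/L\le5a^2$, the subgradient $\gamma=N(D)-P(C)$ satisfies $|\gamma|\le\lambda$. Consequently
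\begin{equation}
\label{Flower}
F(s,\bar\theta;Y)\ge\inf_{\theta'}\bigl\{\varphi(\theta^\circ)+\gamma(\theta'-\theta^\circ)+\lambda|\bar\theta-\theta'|\bigr\}=\varphi(\theta^\circ)+\gamma(\bar\theta-\theta^\circ).
\end{equation}

Clipping margins to $[-1,1]$ never increases $\ell$. Let $z=Z(s,\theta)$. There are three cases.
\begin{enumerate}
\item If $\bar\theta\in[\theta_-,\theta_+]$, then $\ell(z,Y)\le\varphi(\theta^\circ)$, which is the right side of (\ref{Flower}).

\item If $\bar\theta>\theta_+$, the clipped margins on $G$ equal $-1$. So $z\in[-1,1]^L$, where the loss is linear, and
\[
\ell(z,Y)\le\varphi(\theta^\circ)+\frac\tau2\bigl(N(G)-P(G)\bigr).
\]
The right side of (\ref{Flower}) is $\varphi(\theta^\circ)+\tau(N(G)-P(C))$. It is therefore enough to have $2P(C)\le P(G)+N(G)$. The scores in $C$ exceed $1$, so $|C|\le\rho^2$. By (\ref{mass}), $2P(C)\le2a^2\le|G|/L\le P(G)+N(G)$.

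\item If $\bar\theta<\theta_-$, the clipped margins on $H$ equal $1$. Again $z\in[-1,1]^L$, and
\[
\ell(z,Y)\le\varphi(\theta^\circ)+\frac\tau2\bigl(P(H)-N(H)\bigr).
\]
The right side of (\ref{Flower}) is $\varphi(\theta^\circ)+\tau(P(H)-N(D))$. It is enough to have $2N(D)\le P(H)+N(H)$. The scores in $D$ are below $-1$, so $|D|\le\rho^2$. By (\ref{mass}), $2N(D)\le4\rho^2/L\le|H|/L\le P(H)+N(H)$.
\end{enumerate}
This proves (\ref{link}).

The function $F$ is jointly convex in $(s,\theta)$, being a partial infimum of a nonnegative convex function. It is $\sqrt{2/k}$-Lipschitz in $s$ and $\lambda$-Lipschitz in $\theta$, so $\|g_t\|^2\le2/k$ and $|\gamma_t|\le\lambda$. The projection ensures $\|s_t\|\le\rho$, and every feasible $U$ lies in the projection sets. By (\ref{link}), convexity and (\ref{ogd}),
\[
\sum_{t=1}^T\ell(z_t,Y_t)\le\sum_{t=1}^TF(s_t^*,\theta_t^*;Y_t)+S\sqrt{2T/k}+\lambda B\sqrt T .
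\]
Finally, $F(s_t^*,\theta_t^*;Y_t)\le\ell(s_t^*-\theta_t^*\one,Y_t)$, by taking $\theta'=\theta_t^*$ in (\ref{env}).
\end{proof}

\section{Proof of Theorem \ref{lower}}

In each part we bound the expected regret on a random sequence with finite support. Some sequence in the support then attains the bound. Let $e_t$ denote the $t$th standard basis vector.

\begin{proof}[Proof of part (i)]
Let $x_t=e_t$, and let the $Y_t$ be independent uniform $k$-subsets of $[L]$. Then $\E c_i=0$ for every $i$. Since $\ell(z,Y)\ge2-c^\top z$, every learner has expected loss at least $2$ per round. Put $\delta=\min\{a,S/\sqrt{kT}\}$. Take $u=0$, let the $t$th row of $U$ be $\delta\one_{Y_t}^\top$ for $t\le T$, and let the other rows be zero. This comparator is feasible and pays $2-\delta$ per round. The expected regret is at least $\delta T=\Phi$.
\end{proof}

The other three parts share one construction. Put
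\[
m=\min\{k,\lfloor\rho^2/64\rfloor\}\ge1,\qquad\mu=m/k,\qquad\text{so that}\quad a^2/128\le\mu\le a^2 .
\]
Partition the labels into sets $C$, $D$ and $A$ with $|C|=m$ and $|D|=n\le L-2k$. A \emph{type} consists of a vector $\xi\in\R^2$ with $\|\xi\|^2\le2$, a cardinality $q\in\{k,2k\}$, and a tag, which is either \emph{inner} or \emph{outer}. Fix a distribution on finitely many types. Independently at each round, draw a type and an independent uniform sign $\sigma_t$, and set
\[
x_t=\tfrac12(\xi,\sigma_te_t)\in\R^{2+T},\qquad Y_t=C\cup(\text{a uniform $(q-m)$-subset of }A).
\]
Let $I_t=A$ for inner types and $I_t=A\cap Y_t$ for outer types. The \emph{slope} $\gamma=\sum_{i\in I_t}c_i$ depends only on the type:
\[
\gamma=\frac n{L-q}-\frac mq\quad\text{(inner)},\qquad\qquad\gamma=1-\frac mq\quad\text{(outer)}.
\]

Given $v_C,v_D\in\R^2$, assign the score $v_C^\top\xi$ to the labels in $C$, the score $v_D^\top\xi$ to those in $D$, and the score $0$ to those in $A$. A threshold $\theta$ \emph{fits} a type if
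\begin{itemize}
\item the labels in $C$ have margin at least $1$ and those in $D$ have margin at most $-1$; and
\item $\theta\in[-1,1]$ if the type is inner, and $\theta\ge1$ if it is outer.
\end{itemize}
With a threshold that fits, only the labels in $I_t$ contribute, and the loss equals
\begin{equation}
\label{fit}
\sum_{i\in I_t}|c_i|+\gamma\theta .
\end{equation}

\begin{lemma}
\label{template}
Let $u_0\in\R^2$ and $0<\varepsilon\le1$. Suppose that
\begin{enumerate}
\item[(a)] $m\|v_C\|^2+n\|v_D\|^2\le\rho^2/4$ and $\|u_0\|\le2$;
\item[(b)] the threshold $u_0^\top\xi$ fits every type;
\item[(c)] one distinguished type, with probability $\pi>0$ and slope $\gamma_*>0$, is fitted by every threshold in $[u_0^\top\xi-\varepsilon,\ u_0^\top\xi]$;
\item[(d)] $\E[\gamma\xi]=0$.
\end{enumerate}
Then every linear learner has expected regret at least
\[
\frac{\gamma_*}8\min\{\varepsilon\pi T,\ B\sqrt{\pi T}\}.
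\]
The same holds for affine learners if also $\E\gamma=0$. It holds for unrestricted learners if $\E\gamma=0$ and all types have the same $\xi$.
\end{lemma}

\begin{proof}
We first bound the learner's loss. Always
\[
\ell(z_t,Y_t)\ge\sum_{i\in I_t}|c_i|-\sum_{i\in I_t}c_iz_{t,i}.
\]
Condition on the past, the learner's randomness, the current type and $\sigma_t$. This determines $z_t$. By symmetry among the labels of $A$, the last sum has conditional mean $\gamma\bar z_t$, where $\bar z_t$ is the average of $z_{t,i}$ over $A$.

Now average over the type and $\sigma_t$. For a linear learner, $\bar z_t$ is a linear function of $(\xi,\sigma_t)$ whose coefficients were fixed before the draw. So $\gamma\bar z_t$ has mean zero, by (d) and $\E\sigma_t=0$. An affine learner adds a constant, whose contribution vanishes when $\E\gamma=0$. If $\xi$ is constant, then $\bar z_t$ is independent of the type for any learner, and $\E\gamma=0$ again suffices. In each case,
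\begin{equation}
\label{learner}
\E\,\ell(z_t,Y_t)\ge\E\sum_{i\in I_t}|c_i| .
\end{equation}

We next build the comparator. Let $M=\lceil\pi T\rceil$ and $\Delta=\min\{\varepsilon,B/\sqrt{8M}\}$. Set $\Delta_t=\Delta$ on the first $M$ rounds of the distinguished type (on all of them, if there are fewer), and $\Delta_t=0$ on all other rounds. Let the columns of $U$ be $2(v_C,0)$ on $C$, $2(v_D,0)$ on $D$, and zero on $A$. Let
\[
u=2\Bigl(u_0,\ -\sum_{t=1}^T\sigma_t\Delta_te_t\Bigr).
\]
By (a), $\|U\|_F\le\rho\le S$ and $\|u\|^2\le16+B^2/2\le B^2$, so the comparator is feasible. Its threshold at round $t$ is $u_0^\top\xi-\Delta_t$, which fits by (b) and (c). By (\ref{fit}), (\ref{learner}) and (d), the expected regret is at least $\gamma_*\Delta\,\E\min\{K,M\}$, where $K\sim\mathrm{Binomial}(T,\pi)$ counts the distinguished rounds.

For integers $K\ge0$ and $M\ge1$ we have $[K-M]_+\le K(K-1)/(2M)$. Indeed, for $K=M+j$ with $j\ge1$, this reads $j(j-1)+M(M-1)\ge0$. Hence
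\[
\E\min\{K,M\}\ge\pi T-\frac{(\pi T)^2}{2M}\ge\frac{\pi T}2 .
\]
If $M=1$, then $\Delta=\varepsilon$. Otherwise $M\le2\pi T$. In both cases $\Delta\ge\min\{\varepsilon,B/(4\sqrt{\pi T})\}$, and the lemma follows.
\end{proof}

In the tables below, the probabilities of the types are proportional to the weights, and a star marks the distinguished type. The outer type always has $q=2k$, so its slope is $\gamma_o=1-\mu/2\in[1/2,1]$.

\begin{proof}[Proof of part (ii)]
Take $n=0$, $v_C=(4,0)$, $v_D=0$, $u_0=(2,0)$ and $\varepsilon=1$, with the following types.
\begin{center}
\begin{tabular}{lccccc}
\hline
Tag&$\xi$&$q$&Slope&Weight&$u_0^\top\xi$\\
\hline
outer$^\star$&$(1,0)$&$2k$&$\gamma_o$&$1/\gamma_o$&$2$\\
inner&$(1/2,0)$&$k$&$-\mu$&$2/\mu$&$1$\\
\hline
\end{tabular}
\end{center}
Condition (a) holds because $16m\le\rho^2/4$. The score on $C$ is $4$ for the first type and $2$ for the second, which gives (b) and (c). The weights give (d). Moreover $\pi=1/(1+2\gamma_o/\mu)\ge\mu/3$. Since $\mu\ge a^2/128$, Lemma \ref{template} gives regret $\Omega(\min\{a^2T,aB\sqrt T\})$.
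\end{proof}

For the last two parts, take
\begin{gather*}
n=\lceil2\mu L/3\rceil,\qquad\varepsilon=\frac b{10a}\le\frac1{10},\\
v_C=(3,0),\qquad v_D=(-3\varepsilon,0),\qquad u_0=(1-\varepsilon,-2\varepsilon).
\end{gather*}
Since $\mu L\ge L/k\ge16$, we have $\frac23\mu L\le n\le\frac{35}{48}\mu L$. In particular, $n\le L-2k$ and $n\le a^2L$. Condition (a) holds, because
\[
9m+9n\varepsilon^2\le\frac{9\rho^2}{64}+\frac{9Lb^2}{100}\le\frac{\rho^2}4 .
\]
Using $L-k\ge15L/16$ and $L-2k\ge7L/8$, the two possible inner slopes satisfy
\[
\gamma_1:=\frac n{L-k}-\mu\le-\frac{2\mu}9,\qquad\frac\mu6\le\gamma_2:=\frac n{L-2k}-\frac\mu2\le\frac\mu3 .
\]
All types below have first coordinate $\xi_1=1$. So (d) implies $\E\gamma=0$, and the margin conditions on $C$ and $D$ hold for every threshold in $[1-3\varepsilon,2]$.

\begin{proof}[Proof of part (iii)]
Use three types.
\begin{center}
\begin{tabular}{lccccc}
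\hline
Tag&$\xi$&$q$&Slope&Weight&$u_0^\top\xi$\\
\hline
outer$^\star$&$(1,-1)$&$2k$&$\gamma_o$&$1/\gamma_o$&$1+\varepsilon$\\
inner&$(1,0)$&$k$&$\gamma_1$&$2/|\gamma_1|$&$1-\varepsilon$\\
inner&$(1,1)$&$2k$&$\gamma_2$&$1/\gamma_2$&$1-3\varepsilon$\\
\hline
\end{tabular}
\end{center}
The last column gives (b) and (c). Condition (d) holds because $(1,-1)-2(1,0)+(1,1)=0$. Moreover
\[
\pi=\frac1{1+2\gamma_o/|\gamma_1|+\gamma_o/\gamma_2}\ge\frac1{1+9/\mu+6/\mu}\ge\frac\mu{16}.
\]
By Lemma \ref{template}, every affine learner has expected regret
\[
\Omega\bigl(\min\{\varepsilon\mu T,B\sqrt{\mu T}\}\bigr)=\Omega\bigl(\min\{abT,aB\sqrt T\}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (iv)]
Use two types with the same feature vector.
\begin{center}
\begin{tabular}{lccccc}
\hline
Tag&$\xi$&$q$&Slope&Weight&$u_0^\top\xi$\\
\hline
inner$^\star$&$(1,0)$&$2k$&$\gamma_2$&$1/\gamma_2$&$1-\varepsilon$\\
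inner&$(1,0)$&$k$&$\gamma_1$&$1/|\gamma_1|$&$1-\varepsilon$\\
\hline
\end{tabular}
\end{center}
Every threshold in $[1-2\varepsilon,1-\varepsilon]$ fits both types, and the weights give (d). Here $\pi=|\gamma_1|/(|\gamma_1|+\gamma_2)\ge2/5$ and $\gamma_*\ge\mu/6$. By Lemma \ref{template}, every unrestricted learner has expected regret
\[
\Omega\bigl(\mu\min\{\varepsilon T,B\sqrt T\}\bigr)=\Omega\bigl(\min\{abT,a^2B\sqrt T\}\bigr).\qedhere
\]
\end{proof}

\end{document}
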